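# Common strong periodic detectability and decentralized control of discrete-event systems

Claude

*Autonomous unpublished manuscript*

**Abstract** For a finite-state automaton observed by several sites, each through its own labeling function, we study two versions of strong periodic detectability (SPD). Under *mutual SPD*, all sites periodically know the state at the same time. Under *common SPD*, the state is periodically common knowledge. The two are known to coincide for synchronous observations, but unobservable events separate them. We prove that common SPD is decidable without any assumption, and is EXPTIME-complete. For automata with common SPD, the existence of safe and nonblocking decentralized supervisors is decidable, and is 2-NEXPTIME-complete. Under mutual SPD this control problem is undecidable, already for two sites and the conjunctive fusion rule. If the fusion rule is part of the input, it is undecidable even when both sites know the exact state from their second observation onward. For natural projections under which every site observes every self-loop, the two versions of SPD coincide, can be verified in NL, and put the control problem in NEXPTIME.

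## 1 Introduction

### 1.1 Background

A discrete-event system is strongly periodically detectable if, along every infinite trajectory, an observer recovers the exact state at bounded intervals [1, 2]. For finite-state automata (FSAs), verifying this property is NL-complete under deadlock-freeness and divergence-freeness [3]. Zhang [4] removed both assumptions. His main tool follows a path of the observer backward and lifts it to a path of the detector.

A principal motivation for detectability is controller synthesis. With one supervisor, synthesis is decidable whether or not the plant is detectable. With several supervisors [5], synthesis with nonblocking or liveness requirements is undecidable [6, 7]. It is therefore natural to ask which form of detectability restores decidability, and whether that form can itself be verified.

There are two candidates. One may require that all sites periodically know the state. One may also require that they know that they all know it, and so on, which is *common knowledge* [8].

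### 1.2 Literature review on state knowledge of several sites

**Results based on synchrony.** Berwanger and Mathew [9] studied games in which every player receives an observation at every step (Assumption 1 below). They characterized recurring common knowledge of the state by recurring mutual knowledge, which gives a test in NL. They also proved that synthesis for observable parity objectives is NEXPTIME-complete on this class. Their paper is the closest earlier work. Other questions about common knowledge are undecidable even under synchrony [9, Proposition 4.3], [10]. Bollig et al. [11] study the decidability of synthesis for two processes that communicate in rounds.

Under synchrony, indistinguishable runs have equal length, so common knowledge at a given run depends on finitely many runs. With unobservable events it can depend on infinitely many runs, both shorter and longer than the given one.

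**Results that allow unobservable events.** The high-order observers of Zhang, Han, Giua, and Seatzu [12] handle a given finite nesting of knowledge by repeated powerset constructions. Common knowledge involves all nestings at once. Halpern and Moses [8] showed that uncertainty about timing can prevent common knowledge forever. On the control side, in addition to [6, 7], Yin [13] proved undecidability for binary decisions fused by XOR. We know of no earlier decision procedure for periodic common knowledge of the state in the presence of unobservable events.

### 1.3 Contribution of the paper

The contributions are the following; see also Table 1.

1. For every FSA with mutual SPD, we construct in exponential time a finite observer that outputs the common-knowledge state estimate (Theorem 3.7). As a result, common SPD is decidable for all FSAs. It is EXPTIME-complete (Theorem 3.8).
2. Under common SPD, safe and nonblocking decentralized control is decidable, and finite-state supervisors suffice (Theorem 3.10). The problem is 2-NEXPTIME-complete (Theorem 3.13). No relation between the observations of the sites is required.
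3. For arbitrary labeling functions, common knowledge cannot be replaced in this result by knowledge of every finite order. If the fusion rule is part of the input, control is undecidable even when both sites know the state permanently after two observations (Theorem 3.12).

| Observations | Verifying common SPD | Control under mutual SPD | Control under common SPD |
|---|---|---|---|
| synchronous [9] | NL | NEXPTIME-complete* | NEXPTIME-complete* |
| natural projections, self-loops observed by all | NL (Cor. 3.9) | NEXPTIME (Thm. 3.10) | NEXPTIME (Thm. 3.10) |
| arbitrary labeling functions | EXPTIME-complete (Thm. 3.8) | undecidable (Thm. 3.12) | 2-NEXPTIME-complete (Thm. 3.13) |

Table 1. Complexity results, where * refers to the game model and objectives of [9].

The verification algorithm builds on the backward lifting of [4] and on an idea from [9], that of replacing a prefix by a connected ambiguous run with the same last state. Without synchrony this replacement does not bound the length of runs. We show that it still gives short representatives, from which the observer is obtained by saturation.

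Section 2 introduces notation, Section 3 contains the main results, and Section 4 concludes.

## 2 Preliminaries

An *FSA with $m$ sites* is a tuple
$$\mathcal S=(X,T,X_0,\delta,\ell_1,\dots,\ell_m).$$
Here $X$ and $T$ are finite sets of states and events, $X_0\subset X$ is the set of initial states, and $\delta\subset X\times T\times X$ is the set of transitions. Site $i$ has the labeling function $\ell_i:T\to\Sigma_i\cup\{\epsilon\}$, and *observes* $t$ if $\ell_i(t)\ne\epsilon$. We call $\ell_i$ a *natural projection* if $\ell_i(t)\in\{t,\epsilon\}$ for all $t$. Unreachable states play no role and are deleted. Throughout, $n=|X|$ and $K=mn^2$.

In constructions with two sites, a transition *labeled $(a,b)$* has its own event $t$, with $\ell_1(t)=a$ and $\ell_2(t)=b$.

A *source* is a set $Y$ that is either $X_0$ or a singleton. A *run from $Y$* is a finite path of transitions starting in $Y$. Each state of $Y$ gives one *empty* run. When no source is indicated, it is $X_0$. For a run $\pi$, we write $|\pi|$ for its length, $\operatorname{end}(\pi)$ for its last state, and $\ell_i(\pi)$ for its observation at site $i$. The *state estimate* of site $i$ is
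$$\mathcal M_i(Y,w)=\{\operatorname{end}(\pi)\mid \pi\text{ is a run from }Y,\ \ell_i(\pi)=w\}.$$
Splitting runs gives
$$\mathcal M_i(Y,uv)=\bigcup_{z\in\mathcal M_i(Y,u)}\mathcal M_i(\{z\},v).\tag{1}$$

The following notions are relative to a fixed source $Y$. Write $\pi\sim_i\pi'$ if $\ell_i(\pi)=\ell_i(\pi')$, and let $\approx$ be the equivalence generated by $\sim_1,\dots,\sim_m$. The *common estimate* is
$$\mathcal C(Y,\pi)=\{\operatorname{end}(\pi')\mid\pi'\approx\pi\}.$$
A run $\pi$ is

- *ambiguous* if $|\mathcal M_i(Y,\ell_i(\pi))|>1$ for some $i$;
- *clear to order $r$* if all runs reached from $\pi$ by at most $r$ steps of the relations $\sim_i$ end in $\operatorname{end}(\pi)$;
- *commonly clear* if $|\mathcal C(Y,\pi)|=1$.

The last condition is the usual meaning of common knowledge of the state.

The following assumption is built into the model of [9]. Our main results do not use it.

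**Assumption 1 (synchrony).** Every site observes every event.

An instance of the *decentralized control problem* consists of an FSA, sets of forbidden and of marked states, finite nonempty decision sets $A_i$, and a fusion rule $\mathrm{en}:A_1\times\dots\times A_m\to2^T$. The rule is either given by a table or is the *conjunctive* rule [5]. In the latter case, a decision of site $i$ disables a subset of its controllable events, and an event is enabled when no site disables it.

A supervisor is a map $f_i:\Sigma_i^*\to A_i$. Given $f=(f_1,\dots,f_m)$, empty runs are *$f$-runs*. A run $\pi e$ is an $f$-run if $\pi$ is one and the event of the transition $e$ belongs to $\mathrm{en}(f_1(\ell_1(\pi)),\dots,f_m(\ell_m(\pi)))$. We call $f$ a *solution* if no $f$-run ends in a forbidden state (safety) and every $f$-run extends to an $f$-run ending in a marked state (nonblockingness). The problem asks whether a solution exists.

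We use $\mathsf{NL}=\mathsf{coNL}$ [16] and the equality of EXPTIME with alternating polynomial space [17]. The class 2-NEXPTIME is nondeterministic doubly exponential time.

A *tiling system* consists of a finite set $\Theta$, a tile $\theta_*\in\Theta$, and relations $\mathrm{Hor},\mathrm{Ver}\subset\Theta^2$. An *$L$-tiling* maps $\{0,\dots,2^L-1\}^2$ to $\Theta$, puts $\theta_*$ at the origin, and respects Hor and Ver on horizontal and vertical neighbors. The standard encoding of Turing machines by tiles (see [18]), with the input built into the tiles, gives two facts:

- It is undecidable whether $L$-tilings exist for all $L\ge1$.
- Given a tiling system and $\kappa$ in unary, the existence of a $2^\kappa$-tiling is 2-NEXPTIME-hard.

## 3 Main results

### 3.1 Preliminary results

**Definition 1 (mutual SPD).** An FSA has *mutual SPD* if there is $k$ such that, among any $k$ consecutive finite prefixes of any infinite run, at least one is not ambiguous.

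**Definition 2 (common SPD).** An FSA has *common SPD* if there is $k$ such that, among any $k$ consecutive finite prefixes of any infinite run, at least one is commonly clear.

Common SPD implies mutual SPD.

**Remark 1.** One may instead count only transitions observed by some site. This gives the same notions. Indeed, a sufficiently long stretch of violating prefixes with boundedly many observed transitions contains a cycle that no site observes. Repeating that cycle forever violates both formulations. Thus for $m=1$ both definitions are the SPD of [2, 4].

**Example 3.1.** Take an initial state $x_0$, two transitions from $x_0$ to $x$ labeled $(a,\epsilon)$ and $(\epsilon,a)$, and a self-loop at $x$ labeled $(a,a)$. Each site knows the state after its first observation. However, denoting runs by their observation pairs,
$$(a^{j+1},a^j)\sim_2(a^{j-1},a^j)\sim_1(a^{j-1},a^{j-2})\sim_2\cdots,$$
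and the chain reaches the empty run. No run is commonly clear. This is the timing phenomenon of [8].

We first extend the detector to several sites. A run $\pi$ *realizes* $(x,y,i)$ if $\operatorname{end}(\pi)=x\ne y$ and $y\in\mathcal M_i(X_0,\ell_i(\pi))$. The vertices of the *joint detector* are the triples realized by some run. A transition $e$ from $x$ to $x'$ gives an edge $(x,y,i)\to(x',y',j)$ if either

- $j=i$ and $y'\in\mathcal M_i(\{y\},\ell_i(e))$, or
- $y'\in\mathcal M_j(\{x\},\ell_j(e))$.

The second kind of edge plays the role of the added $\varepsilon$-transitions in [4].

**Proposition 3.2.** *The following are equivalent: (i) $\mathcal S$ has mutual SPD; (ii) the joint detector is acyclic; (iii) no run has $K$ consecutive ambiguous prefixes. Mutual SPD can be verified in NL.*

*Proof.* If $\pi$ realizes the tail of an edge given by $e$, then $\pi e$ realizes its head. A cycle therefore yields an infinite run that is ambiguous from some point on. So (i) implies (ii).

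Suppose $\pi$ is ambiguous, ends in $x$, and $\pi e$ realizes $(x',y',j)$. By (1), there is $z\in\mathcal M_j(X_0,\ell_j(\pi))$ with $y'\in\mathcal M_j(\{z\},\ell_j(e))$. If $z\ne x$, then $\pi$ realizes the predecessor $(x,z,j)$. If $z=x$, every triple realized by $\pi$ is a predecessor. Going backward, $K$ consecutive ambiguous prefixes give a path with $K$ vertices. There are at most $mn(n-1)<K$ vertices, so (ii) implies (iii). Clearly (iii) implies (i).

Vertices and edges are recognized by reachability tests on states or pairs of states. A cycle can thus be guessed in logarithmic space, and $\mathsf{NL}=\mathsf{coNL}$ applies. ∎

For runs from a source $Y$, let $\equiv$ be the equivalence generated by those pairs $\pi\sim_i\pi'$ that have the same last state.

**Lemma 3.3.** *For runs from a source $Y$, the following hold.*

*(a) If $\pi\approx\pi'$, every prefix of $\pi$ is $\approx$-equivalent to a prefix of $\pi'$.*

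*(b) If $\alpha$ is commonly clear and ends in $x$, then $\mathcal C(Y,\alpha\beta)=\mathcal C(\{x\},\beta)$ for every run $\beta$ from $\{x\}$.*

*(c) If $\alpha\equiv\alpha'$, then $\alpha\beta\equiv\alpha'\beta$ for every continuation $\beta$.*

*(d) A run that is not commonly clear is $\equiv$-equivalent to an ambiguous run.*

*Proof.* If $\alpha\beta\sim_i\pi'$, we can write $\pi'=\alpha'\beta'$ with $\ell_i(\alpha')=\ell_i(\alpha)$ and $\ell_i(\beta')=\ell_i(\beta)$. Iterating along a chain proves (a).

In (b), all first factors along such a chain end in $x$, so the second factors form a chain of runs from $\{x\}$. Conversely, any chain of runs from $\{x\}$ can be prefixed with $\alpha$.

For (c), append $\beta$ to each run of a chain from $\alpha$ to $\alpha'$.

For (d), take a chain to a run with another last state. The run just before the first change of last state is ambiguous. ∎

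### 3.2 Verifying common strong periodic detectability

Call a run from $Y$ a *seed of $Y$* if all its nonempty prefixes are ambiguous as runs from $Y$. In particular, empty runs are seeds.

**Lemma 3.4.** *(a) If $\sigma$ is a seed of $Y$ and $\gamma$ is a seed of $\{\operatorname{end}(\sigma)\}$, then $\sigma\gamma$ is a seed of $Y$.*

*(b) Under mutual SPD, every seed has length less than $K$.*

*(c) Every ambiguous run from $Y$ is a seed of $Y$, or has the form $\alpha\gamma$ with $\gamma$ a nonempty seed of $\{\operatorname{end}(\alpha)\}$.*

*Proof.* If a run $\alpha$ from $Y$ ends in $x$, then $\mathcal M_i(Y,\ell_i(\alpha\gamma))\supset\mathcal M_i(\{x\},\ell_i(\gamma))$ by (1). This proves (a). Since every state is reachable, it also gives (b), by Proposition 3.2(iii).

For (c), choose a site $i$ whose estimate at the run is not a singleton. If its estimate is not a singleton at any prefix, the run is a seed. Otherwise write the run as $\alpha\gamma$, where $\alpha$ is the longest prefix at which this estimate is a singleton $\{x\}$. For each nonempty prefix $\gamma'$ of $\gamma$, equation (1) gives $\mathcal M_i(\{x\},\ell_i(\gamma'))=\mathcal M_i(Y,\ell_i(\alpha\gamma'))$, which is not a singleton. ∎

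Call a run from $Y$ *fresh* if each of its commonly clear prefixes is $\approx$-equivalent to an empty run. Seeds are fresh, and prefixes of fresh runs are fresh. By Lemma 3.3(a), freshness is preserved by $\approx$.

Fresh runs can be arbitrarily long, as in Example 3.1. The key fact is that they have short representatives.

**Lemma 3.5.** *Under mutual SPD, every fresh run from $Y$ is $\equiv$-equivalent to a seed of $Y$.*

*Proof.* Let $\pi$ be fresh. Consider all pairs $(\alpha,\gamma)$ such that $\pi\equiv\alpha\gamma$ and $\gamma$ is a seed of $\{\operatorname{end}(\alpha)\}$. There is such a pair with $\gamma$ empty. By Lemma 3.4(b), we can choose one with $|\gamma|$ maximal. The run $\alpha$ is fresh. By Lemmas 3.3(c) and 3.4(a), it suffices to show that $\alpha$ is $\equiv$-equivalent to a seed.

If $\alpha$ is commonly clear, it is $\approx$-equivalent to an empty run. All runs on the connecting chain have the same last state, so this is an $\equiv$-equivalence.

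Otherwise $\alpha\equiv\alpha'$ for an ambiguous $\alpha'$, by Lemma 3.3(d). If $\alpha'$ were not a seed, Lemma 3.4(c) would give $\alpha'=\alpha''\gamma'$ with $\gamma'$ a nonempty seed of $\{\operatorname{end}(\alpha'')\}$. The pair $(\alpha'',\gamma'\gamma)$ would contradict maximality. ∎

The chains in this proof may pass through arbitrarily long runs. The next lemma computes representatives without enumerating those runs.

**Lemma 3.6.** *Under mutual SPD, for each source $Y$ one can construct in exponential time a partial deterministic automaton $F_Y$ over the alphabet $\delta$ whose nodes are the seeds of $Y$. Started at the empty prefix of a run $\pi$, it reads $\pi$ if and only if $\pi$ is fresh. The node $[\pi]$ reached satisfies $[\pi]\equiv\pi$.*

*Proof.* There are at most $n(|\delta|+1)^K$ seeds. Start with the edges $\sigma\xrightarrow{e}\sigma e$ for which $\sigma e$ is a seed. We add edges while maintaining the invariant
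$$\sigma\xrightarrow{e}\tau\quad\Longrightarrow\quad\sigma e\equiv\tau.\tag{2}$$
By Lemma 3.3(c), every run $\pi$ that is read satisfies $[\pi]\equiv\pi$, and hence is fresh.

At every stage, if $\alpha$ is read and $\alpha e$ is ambiguous, then $\alpha e$ is read. This is clear if $\alpha e$ is a seed. Otherwise, Lemma 3.4(c) gives $\alpha e=\alpha_1\gamma$ with $\gamma$ a nonempty seed of $\{\operatorname{end}(\alpha_1)\}$. The prefix $\alpha_1$ of $\alpha$ is read, and $[\alpha_1]\gamma$ is a seed. So $\gamma$ can be read from $[\alpha_1]$ along the initial edges.

Now repeat the following step while possible. Find a site $i$, runs $\pi$ and $\alpha$ that are read, and a run $\alpha e$ that is not read, such that $\alpha e\sim_i\pi$. Add the missing edge $[\alpha]\xrightarrow{e}[\pi]$.

By the preceding observation, $\alpha e$ is not ambiguous, so it has the same last state as $\pi$. Hence $[\alpha]e\equiv\alpha e\equiv\pi\equiv[\pi]$, and (2) is preserved.

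Finding a step is a reachability problem in the self-composition of the current automaton, that is, in its product with itself synchronized on $\ell_i$. Each step fills one missing edge. The total time is therefore polynomial in the number of seeds and the size of $\mathcal S$.

At termination, the set of runs that are read is closed under every $\sim_i$. Otherwise, suppose $\pi$ is read and $\pi'\sim_i\pi$ is not. The shortest unread prefix of $\pi'$, with a prefix of $\pi$ having the same observation, would allow another step. So every run $\approx$-equivalent to a seed is read. By Lemma 3.5, all fresh runs are read. ∎

**Theorem 3.7.** *For an FSA with mutual SPD, one can construct in exponential time a deterministic finite automaton, the* common observer*, that reads every run $\pi$ and outputs $\mathcal C(X_0,\pi)$. It has at most $N=(n+1)n(|\delta|+1)^K$ nodes.*

*Proof.* The nodes are the pairs $(Y,\sigma)$ with $\sigma$ a seed of $Y$. A run starts at $X_0$ paired with its empty prefix. Let $e$ be a transition from $\operatorname{end}(\sigma)$ to $x$.

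- If $F_Y$ has an edge $\sigma\xrightarrow e\tau$, move from $(Y,\sigma)$ to $(Y,\tau)$.
- Otherwise, move to $\{x\}$ paired with the empty run at $x$.

If $\pi$ leads to $(Y,\sigma)$, then $\pi$ and $\sigma$ have the same last state, and we claim that
$$\mathcal C(X_0,\pi\beta)=\mathcal C(Y,\sigma\beta)\quad\text{for all continuations }\beta.$$
The first kind of move preserves this by (2) and Lemma 3.3(c). In the second kind, $\sigma$ is fresh and $\sigma e$ is not. So $\sigma e$ is commonly clear from $Y$, and Lemma 3.3(b) applies.

It remains to compute the outputs $\mathcal C(Y,\sigma)$. Join two nodes of $F_Y$ if they are reached by runs related by some $\sim_i$. These pairs are found in the self-compositions of $F_Y$. Joined nodes are $\approx$-equivalent. Conversely, every chain of runs starting at $\sigma$ consists of fresh runs, and so maps to a path of joined nodes. Hence $\mathcal C(Y,\sigma)$ is the set of last states in the connected component of $\sigma$. ∎

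**Theorem 3.8.** *Verifying common SPD of arbitrary FSAs is EXPTIME-complete. Hardness holds for two sites.*

*Proof.* **Upper bound.** Test mutual SPD and reject if it fails. Otherwise construct the common observer. A reachable cycle with no singleton output yields an infinite run that violates common SPD. If there is no such cycle, then

$$\text{no run has more than $N$ consecutive prefixes that are not commonly clear,}\tag{3}$$

and common SPD holds.

**Lower bound.** We use a succinct version of Kozen's encoding of circuits by equations [14].

Fix an alternating polynomial-space machine and an input. Include in each configuration a binary counter of polynomial length that decreases at every move, with rejection at zero. The whole configuration graph is then acyclic. Assume that each nonhalting configuration has two moves. Call a configuration *winning* if the machine accepts from it. Let $c^{\rm in}$ be the initial configuration.

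Each configuration $c$ has three *names* $c_{\rm L},c_{\rm M},c_{\rm R}$. All names are words of the same polynomial length. To each move of $c$ assign a pair of *ends*:

- If $c$ is existential, both moves have ends $(c_{\rm L},c_{\rm R})$.
- If $c$ is universal, its moves have ends $(c_{\rm L},c_{\rm M})$ and $(c_{\rm M},c_{\rm R})$.

Also assign to the move a letter $b$ recording its instruction and whether it is the first or second move. The target configuration and $b$ determine the move. Let $B$ consist of these letters and an extra letter $\#$, none occurring in names. Take the following equations:

- $c_{\rm L}=c_{\rm R}$ for every accepting halting configuration $c$;
- $p=d_{\rm L}b$ and $q=d_{\rm R}b$ for every move with ends $(p,q)$, target $d$, and letter $b$;
- $c^{\rm in}_{\rm R}=c^{\rm in}_{\rm L}\#$;
- $p=p$ for every name $p$.

On words consisting of a name followed by a word in $B^*$, let $\simeq$ be the least equivalence containing the equations and preserved by appending letters.

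The plant has an acyclic part leading to a state $x$, which has self-loops labeled $(b,b)$ for $b\in B$. For an equation $p=qs$, where $s\in B\cup\{\epsilon\}$, the acyclic part emits $p$ and $q$ letter by letter to sites 1 and 2. It then enters $x$ by a transition labeled $(\epsilon,s)$. A machine move and a binary decrement can be checked letter by letter with finite memory. So an acyclic automaton of polynomial size emits exactly these pairs.

A run ending in $x$ is ambiguous exactly when one of its observations is a name with no appended letter. Its two observations are $\simeq$-equivalent. Conversely, every pair $(u,u)$, and every application of an equation, is the observation pair of a run ending in $x$. By Lemma 3.3(d), a run ending in $x$ therefore fails to be commonly clear exactly when its observations are $\simeq$-equivalent to a name.

Suppose the input is accepted. Induction on the counter gives $c_{\rm L}\simeq c_{\rm R}$ for every winning $c$. Hence $c^{\rm in}_{\rm L}\simeq c^{\rm in}_{\rm L}\#^j$ for all $j$, and common SPD fails.

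Suppose the input is rejected. Form classes of names by identifying $c_{\rm L}$ with $c_{\rm R}$ for accepting halting $c$, and identifying the two ends of each move whose target is winning. Then $c_{\rm L}$ and $c_{\rm R}$ share a class exactly when $c$ is winning. Let letters act on the classes as follows:

- For a move with ends $(p,q)$, target $d$, and letter $b$, the letter $b$ sends the classes of $d_{\rm L},d_{\rm R}$ to those of $p,q$, respectively.
- The letter $\#$ sends the class of $c^{\rm in}_{\rm L}$ to that of $c^{\rm in}_{\rm R}$.
- In all other cases the result is an absorbing element $\bot$.

This is well defined: if $d_{\rm L},d_{\rm R}$ share a class, then so do $p,q$. All equations hold under this action, so a word equivalent to a name does not evaluate to $\bot$.

The action has no cycle outside $\bot$. Letters of moves increase the counter, and the only $\#$-edge joins two distinct classes of the same configuration. Thus words equivalent to names have bounded length. All sufficiently long runs are commonly clear, and common SPD holds. ∎

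Lemma 3.5 also identifies cases in which the joint detector suffices. The synchronous case below is the FSA form of the result of [9].

**Corollary 3.9.** *Suppose that Assumption 1 holds, or that all $\ell_i$ are natural projections and every site observes every self-loop. Then mutual SPD and common SPD coincide, and can be verified in NL. When they hold, (3) holds with $K^2$ in place of $N$.*

*Proof.* Assume mutual SPD. Call a transition *shared* if all sites observe it. In both cases, each $\ell_i(\pi)$ determines the number of shared transitions of $\pi$, so this number is invariant under $\approx$. By Lemmas 3.4(b) and 3.5, a fresh run has fewer than $K$ shared transitions.

A transition following a run that is not ambiguous is shared. Otherwise it would change the state unseen by some site, and the run would be ambiguous. By Proposition 3.2, any $K$ consecutive transitions thus include a shared one. Hence fresh runs have length less than $K^2$.

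By Lemma 3.3(b), the part of a run after its last commonly clear prefix is fresh from the last state of that prefix. A run with no such prefix is itself fresh. The bound follows. ∎

**Remark 2.** The condition on self-loops cannot be dropped. Take $x_0\xrightarrow{a}x\xrightarrow{b}x$ with $x_0$ initial, where only site 1 observes $a$ and only site 2 observes $b$. For $j\ge1$ the run $ab^j$ is not ambiguous, but $ab^j\sim_1a\sim_2\epsilon$.

### 3.3 Decentralized control under common strong periodic detectability

As in [9], the supervisors can discard their past whenever the state is common knowledge. To preserve nonblockingness, they replace it by a past from which a marked state is closest.

**Theorem 3.10.** *For FSAs with common SPD, the decentralized control problem belongs to 2-NEXPTIME. If a solution exists, there is one consisting of finite-state supervisors. Under the additional hypotheses of Corollary 3.9, the problem belongs to NEXPTIME.*

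*Proof.* Define the *residue* $(z,\beta)$ of a run $\pi$ as follows. If $\pi$ has a commonly clear prefix, write $\pi=\alpha\beta$ with $\alpha$ the longest one, and put $z=\operatorname{end}(\alpha)$. Otherwise put $z=*$ and $\beta=\pi$. By (3), $|\beta|\le N$. By Lemma 3.3(b), the residue of $\pi e$ is determined by that of $\pi$ and by $e$. It can be computed using the common observer.

Whether a run is commonly clear, and its last state if it is, depend only on its observation at site $i$. Moreover, the prefixes of $\ell_i(\pi)$ are exactly the observations of the prefixes of $\pi$. So the *local residue* $(z,\ell_i(\beta))$ is a function of $\ell_i(\pi)$. By Lemma 3.3(b), it can be updated label by label. We show that supervisors depending only on local residues suffice.

Let $f$ be a solution. For an $f$-run $\pi$, let $d(\pi)$ be the least number of transitions needed to extend it to an $f$-run ending in a marked state. For each state $x$ in which some commonly clear $f$-run ends, choose such a run $\alpha_x$ with minimal $d$. Let $\alpha_*$ be the empty sequence. Put
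$$g_i(z,w)=f_i(\ell_i(\alpha_z)w),$$
with arbitrary decisions when $\alpha_z$ is undefined. For a run $\pi$ with residue $(z,\beta)$, put $v(\pi)=\alpha_z\beta$.

We claim that for every $g$-run $\pi$, the run $v(\pi)$ is defined, is an $f$-run, and has the same last state as $\pi$. This holds for empty runs, because they are $f$-runs.

Suppose it holds for $\pi$. The decisions of $g$ at $\pi$ equal those of $f$ at $v(\pi)$. So $\pi e$ is a $g$-run exactly when $v(\pi)e$ is an $f$-run. Let this be the case. By Lemma 3.3(b), either both runs are commonly clear or neither is. If neither is, then $v(\pi e)=v(\pi)e$. If both are, and they end in $y$, then $\alpha_y$ exists and $v(\pi e)=\alpha_y$. This proves the claim, and in both cases
$$d(v(\pi e))\le d(v(\pi)e).$$

Safety of $g$ follows from the claim. If $d(v(\pi))>0$, choose $e$ with $d(v(\pi)e)<d(v(\pi))$. Then $\pi e$ is a $g$-run with $d(v(\pi e))<d(v(\pi))$. Repeating this reaches a marked state, so $g$ is nonblocking.

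The algorithm guesses the tables $g_i$ and checks safety and nonblockingness on the finite graph of residues. The tables and the graph have doubly exponential size. Under Corollary 3.9, $|\beta|\le K^2$, and their size is exponential. ∎

### 3.4 Lower bounds for decentralized control

Both lower bounds come from one construction. The plant makes a short transient and then loops in one state, where the two decisions must always satisfy one fixed compatibility relation. During the transient, one site may get one label ahead of the other, as in Example 3.1.

Encoding a grid by pairs of observations is familiar from [9, 10]. There, the plant remembers in its state what kind of pair it is emitting. Our plant cannot do so, and we must force the supervisors to compute this information themselves. The auxiliary vertices used to force their decisions are in the spirit of the graph encodings of Feder and Vardi [15].

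Fix a tiling system.

**Grid words.** Let $\Delta_1=\{0,1\}^3$, $\Delta_2=\Delta_1\times\Delta_1$, and $\Delta=\Delta_1\cup\Delta_2$. For $L\ge1$, a point of $\{0,\dots,2^L-1\}^2$ is encoded by a *point word* in $\Delta_1^L$. Its first two tracks give the coordinates in binary. Its third track is constant and equals the parity of their sum, called the *parity* of the word.

If $u'$ encodes the right or upper neighbor of $u$, the letterwise pairing $\langle u,u'\rangle\in\Delta_2^L$ is a horizontal or vertical *edge word*. Its parity is that of $u$.

These conditions are regular. Hence there is a fixed finite automaton reading from right to left, with state set $Q$ and state map $\eta(au)=a\cdot\eta(u)$, such that $\eta(u)$ determines whether $u$ is a point word, the origin, a horizontal edge word, or a vertical edge word, together with its parity.

**Letters.** Let $\Gamma=\{a^{(j)}\mid a\in\Delta,\ j\in\mathbb Z_6\}$, and identify $a^{(0)}$ with $a$. For $a\in\Delta_s$, the letter $a^{(j)}$ belongs to site $s$ if $j$ is even, and to the other site if $j$ is odd. Define a symmetric adjacency relation:

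- $a^{(j)}$ is adjacent to $a^{(j+1)}$;
- $(a,a')\in\Delta_2$ is adjacent to $a$ and to $a'$.

Adjacent letters belong to different sites. Write $w\frown w'$ if the words have equal length and are adjacent letter by letter. Because of the third track, the only point words adjacent to an edge word $\langle u,u'\rangle$ are $u$ and $u'$.

Define $u^{(j)}$ letterwise. A path of two edges that raises the superscript by $2$ modulo $6$ must raise it by $1$ twice. Therefore, for $u,v\in\Delta^*$,
$$w\frown u^{(j-1)}\ \text{ and }\ w\frown v^{(j+1)}\quad\Longrightarrow\quad u=v\ \text{ and }\ w=u^{(j)}.\tag{4}$$

**Values.** Consider triples $(\Phi,\theta_0,\theta_1)$ with $\Phi\subset\mathbb Z_6\times Q\times\{-1,1\}$ and $\theta_0,\theta_1\in\Theta$. Such a triple *asserts* $(j,q)$ if $\Phi$ contains both $(j,q,-1)$ and $(j,q,1)$. It is a *value* if the following hold whenever it asserts $(0,q)$:

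- If $q$ indicates the origin, then $\theta_0=\theta_*$.
- If $q$ indicates a horizontal (vertical) edge word of parity $p$, then $(\theta_p,\theta_{1-p})$ belongs to Hor (Ver).

**Heads and links.** *Heads* are new symbols, each belonging to one site. The *main heads* are the pairs $(b,l)\in\Gamma\times\mathbb Z_3$, where $(b,l)$ belongs to the site of $b$. Each main head $h$ has eight *auxiliary heads* $z_{h,k}$, $k\in\mathbb Z_8$. The head $z_{h,k}$ belongs to the site of $h$ exactly when $k$ is odd. The two *anchors* of $h$ are $z_{h,0},z_{h,4}$, and those of $z_{h,k}$ are $z_{h,k-1},z_{h,k+1}$.

A *link* is an unordered pair of words, one for each site. There are three kinds:

1. $\{h,h'\}$, for main heads $h=(b,l)$ and $h'=(b',l)$ of different sites;
2. $\{h,h'b'\}$, for main heads $h=(b,l)$ and $h'=(b',l+1)$ of different sites;
3. $\{g',gb\}$, for every head $g$, anchor $g'$ of $g$, and letter $b$ of the site of $g$.

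Any two main heads of different sites occur together in exactly one link.

**Decisions.** The set $A_i$ consists of the auxiliary heads of site $i$ and the pairs $(h,d)$, where $h$ is a main head of site $i$ and $d$ is a value. The head occurring in a decision is its *tag*. *Compatibility* is the symmetric relation consisting of the following pairs.

- Every decision with tag $g$ is compatible with the two anchors of $g$.
- If $h,h'$ form a link of kind 1, then $(h,d)$ and $(h',d')$ are compatible provided the following holds. Whenever one value asserts $(0,q)$ with $q$ indicating a point word of parity $p$, and the other asserts $(0,q')$ with $q'$ indicating an edge word, their tiles $\theta_p$ agree.
- If $\{h,h'a^{(j)}\}$ is a link of kind 2, then $(h,d)$ and $(h',d')$ are compatible provided the following holds for all $q\in Q$ and $\nu=\pm1$. If $d$ asserts $(j+\nu,q)$, then the set $\Phi$ of $d'$ contains $(j,a\cdot q,\nu)$.

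The auxiliary heads of $h$ form a cycle of length eight, and the decisions with tag $h$ are attached to two opposite vertices of it. Consequently,
$$\text{a decision compatible with both anchors of $g$ has tag $g$.}\tag{5}$$

For $w\in\Gamma^*$, put
$$\Phi(w)=\{(j,\eta(u),\nu)\mid u\in\Delta^*,\ w\frown u^{(j+\nu)}\}.$$
The *initial decision* is $\iota(g)=g$ for auxiliary $g$, and $\iota(g)=(g,(\Phi(\epsilon),\theta_*,\theta_*))$ for main $g$.

Let $1\le L\le\infty$. An *$L$-coordination* assigns a decision $\varphi(gw)\in A_i$ to every head $g$ of site $i$ and finite word $w$ of at most $L$ letters of site $i$, subject to two conditions:

- $\varphi(g)=\iota(g)$ for every head $g$.
- For every link $\{p,p'\}$ and all $w\frown w'$, the decisions $\varphi(pw)$ and $\varphi(p'w')$ are compatible whenever both are defined.

**Lemma 3.11.** *An $L$-coordination exists if and only if $L'$-tilings exist for all finite $L'$ with $1\le L'\le L$.*

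*Proof.* "if": Choose a tiling for each length. Put $\varphi(gw)=g$ for auxiliary $g$, and $\varphi(gw)=(g,(\Phi(w),\theta_0,\theta_1))$ for main $g$. If $w$ is a point or edge word containing a point of parity $p$, let $\theta_p$ be the tile at that point. Otherwise let $\theta_p=\theta_*$.

By (4), the triple asserts $(j,q)$ exactly when $w=u^{(j)}$ for some $u$ with $\eta(u)=q$. Thus the triples are values, and the links of kind 1 are satisfied. For kind 2, if $w=u^{(j+\nu)}$ and $w\frown w'$, then $a^{(j)}w'\frown(au)^{(j+\nu)}$. Hence $(j,a\cdot\eta(u),\nu)\in\Phi(a^{(j)}w')$. The initial conditions and the links of kind 3 hold by definition.

"only if": We first show that $\varphi(gw)$ has tag $g$, by induction on $|w|$. The initial conditions give the case $w=\epsilon$. For $w=bv$, choose $v'\frown v$. For each anchor $g'$ of $g$, induction gives $\varphi(g'v')=g'$. The links of kind 3 and (5) then give the claim.

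Next, for $u\in\Delta_s^*$ and $j\in\mathbb Z_6$, let $h(u,j)=(b,|u|\bmod3)$, where $b$ is the first letter of $u^{(j)}$. For $u=\epsilon$, take any $b=a^{(j)}$ with $a\in\Delta_s$. We claim that
$$\text{the value in }\varphi\big(h(u,j)\,u^{(j)}\big)\text{ asserts }(j,\eta(u)).\tag{6}$$
For $u=\epsilon$ this is an initial condition. Assume (6) for $u$ and all $j$, and let $a\in\Delta_s$. For $\nu=\pm1$, the pair $\{h(u,j+\nu),\,h(au,j)a^{(j)}\}$ is a link of kind 2, and $u^{(j+\nu)}\frown u^{(j)}$. So the value at $h(au,j)(au)^{(j)}$ contains $(j,\eta(au),\nu)$ for both signs. This proves (6).

Give a point word $u$ of parity $p$ the tile $\theta_p$ of the value at $h(u,0)u$. By (6) and the links of kind 1, the value at $h(v,0)v$, for an edge word $v$, contains the tiles of both its points. The definition of a value now shows that we have an $L'$-tiling for every finite $L'\le L$. ∎

**Theorem 3.12.** *For FSAs with two sites, arbitrary labeling functions, and mutual SPD, the decentralized control problem is undecidable in each of the following cases.*

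*(a) The fusion rule is given by a table, all states are marked, and each site's estimate is a singleton after every observation of length at least two.*

*(b) The fusion rule is conjunctive.*

*In both cases the plants can be chosen so that, for every $r$, at most $r+6$ prefixes of any run fail to be clear to order $r$.*

*Proof.* Take an initial state $x_0$, a state $x$, and a state $y_{g,g'}$ for each pair of heads $g,g'$ of sites 1 and 2. Add the following transitions, which are always enabled:

- $x_0\to y_{g,g'}$, labeled $(g,g')$;
- $y_{g,g'}\to x$, labeled $(s,s')$, for every link $\{gs,g's'\}$ with $s,s'\in\Gamma\cup\{\epsilon\}$;
- $x\to x$, labeled $(b,b')$, for all adjacent letters $b,b'$ of sites 1 and 2.

Call $x$ and the $y_{g,g'}$ *test states*. The *allowed* decision pairs are the compatible pairs at $x$, and the single pair $(\iota(g),\iota(g'))$ at $y_{g,g'}$. Making allowed decisions at all runs ending in test states is exactly what an $\infty$-coordination requires.

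(a) From each test state, add a transition labeled $(\bot,\bot)$ to a forbidden sink. The fusion rule enables it exactly when the decision pair is not allowed there. Mark all states. Solutions then correspond to $\infty$-coordinations. An observation of length at least two ends either in $\bot$, which identifies the sink, or in a letter of $\Gamma$, which identifies $x$.

(b) From each test state, add instead a test consisting of four successive steps:

1. an uncontrollable event labeled $(?,?)$;
2. an event $c_a$, $a\in A_1$, controllable only by site 1;
3. an event $c'_{a'}$, $a'\in A_2$, controllable only by site 2;
4. an uncontrollable event labeled $(\top,\top)$ into the only marked state if $(a,a')$ is allowed, and one labeled $(\bot,\bot)$ into a forbidden state otherwise.

The intermediate states remember the test state and the choices, and the two final states are sinks. No site observes $c_a$ or $c'_{a'}$. The same event $c'_{a'}$ is used for every $a$.

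After observing $gw?$, each supervisor enables a set of its events. Nonblockingness forces both sets to be nonempty, and safety forces every pair from them to be allowed. Choosing one element of each set gives an $\infty$-coordination. Conversely, given a coordination $\varphi$, enabling just the event indexed by $\varphi(gw)$ is a solution.

In both cases, Lemma 3.11 gives undecidability.

Finally, runs ending in a sink are commonly clear. Consider a run of length at least $r+3$ ending in $x$. Both its observations have length at least $r+2$. For any run ending in $x$, the two observation lengths differ by at most one, and an observation of length at least two identifies $x$. Each step $\sim_i$ thus reduces the smaller length by at most one, and $r$ steps stay among runs ending in $x$. So the only prefixes that may fail to be clear to order $r$ are the first $r+3$ and the three inside a test. Taking $r=1$ gives mutual SPD. ∎

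**Theorem 3.13.** *For FSAs with arbitrary labeling functions and common SPD, the decentralized control problem is 2-NEXPTIME-complete. Hardness holds for two sites and either form of fusion rule.*

*Proof.* Theorem 3.10 gives membership. For hardness, let $L=2^\kappa$ with $\kappa$ in unary. In the preceding construction, let each head be followed by a binary counter $\langle c\rangle$, $0\le c\le L$, written with $\kappa+1$ digits over two new labels. The initial part is changed as follows.

- For each link $\{gs,g's'\}$, an acyclic automaton leading to $x$ emits exactly the pairs $(g\langle c\rangle s,\ g'\langle c'\rangle s')$ with $c+|s|=c'+|s'|$. It emits $(s,s')$ on its last transition.
- A separate path emitting $(g\langle L\rangle,g'\langle L\rangle)$ leads to the test state $y_{g,g'}$, which now has no transition to $x$.

The self-loops at $x$ and the tests are unchanged. The sets $Q$ and $\Gamma$ and the set of heads are fixed, so there are $O(|\Theta|^2)$ decisions. The construction takes polynomial time.

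Give an observation $g\langle c\rangle w$ the *weight* $c+|w|$. The two observations of a run ending in a test state have equal weight. The constraints at weight $L$ are exactly those of an $L$-coordination. At other weights there are no initial conditions, and all constraints are met by using the correct tags and values with $\Phi=\emptyset$. Since tilings restrict to smaller squares, Lemma 3.11 shows that a solution exists exactly when an $L$-tiling exists.

An ambiguous run ending in $x$ has an observation with no letter of $\Gamma$, and so has weight at most $L$. Weight is invariant under $\equiv$ on runs ending in $x$. By Lemma 3.3(d), every sufficiently long run ending in $x$ is therefore commonly clear. Every infinite run stays in $x$ after the acyclic part, so common SPD holds. ∎

## 4 Conclusion

We proved that periodic common knowledge of the state can be verified in every finite-state automaton with several sites, and that the problem is EXPTIME-complete. This property makes safe and nonblocking decentralized control decidable, with exact complexity 2-NEXPTIME. For arbitrary labeling functions, periodic knowledge of every finite order does not suffice.

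For natural projections under which all sites observe all self-loops, the distinction disappears and the joint detector gives a test in NL. It remains open whether control is decidable under mutual SPD for natural projections when some self-loops are hidden from some sites.
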